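\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\Ch}[1]{\mbox{\rm\L}_{#1}}
\newcommand{\sub}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}

\title[Counting unsound premises]
{Counting unsound premises with one truth value too few}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mundici and Picardi express the condition ``more than $d$ of these $u$ boolean premises are false'' by a \luk\ formula which uses each premise once and is evaluated in a chain of at least $d+2$ truth values. We study the cost of using only $d+1$ values, for fixed $d\geq2$, when truth constants are allowed and auxiliary variables are not. With the connectives $\neg,\oplus,\odot$, the least number of occurrences of premises jumps from $u$ to $\Theta(u\log u/\log\log u)$. If moreover the premises may only occur negatively, it is $\Theta(u\,s(u))$, where $s(u)$ is the least $m$ such that some family of $u$ sets of size $m$ has no sunflower with $d+1$ petals. If $\wedge$ and $\vee$ are also primitive, $\Omega(u\log\log u)$ occurrences are still necessary, and this order is attained for $d=2$.
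\end{abstract}

\maketitle

\section{Foreword}

The \luk\ connectives act on $[0,1]$ by $\neg x=1-x$, $\,x\oplus y=\min(1,x+y)$ and $x\odot y=\max(0,x+y-1)$. The {\it idempotent} connectives $\wedge,\vee$ are minimum and maximum. We write $\alpha\to\beta$ for $\neg\alpha\oplus\beta$, and $\alpha^t$ for the $t$-fold $\odot$-power of $\alpha$. The chain $\{0,\frac1q,\ldots,1\}$ is denoted $\Ch{q+1}$. See \cite{CDM} for background.

For a single set of premises, the Stable Consequence problem of Mundici and Picardi \cite{MP} can be put in this form:

\smallskip
\noindent INSTANCE: Boolean formulas $\phi_1,\ldots,\phi_u$ and an integer $0\leq d<u$.

\smallskip
\noindent QUESTION: Does every boolean valuation falsify more than $d$ of them?

\smallskip
Their reduction to \luk\ logic turns each $\phi_j$ into a formula $\phi_j^\ddagger$ whose value is $1$ or $1-\frac1q$, according as $\phi_j$ is true or false. It then substitutes these formulas for the placeholders $Z_j$ of the schema
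\begin{equation}\label{eq:MP}
(Z_1\odot\cdots\odot Z_u)\to\left(1-\tfrac1q\right)^{d+1}.
\end{equation}
Each premise is used once, and the computation takes place in $\Ch{q+1}$. The schema requires $q\geq d+1$. This is the hypothesis $e\geq d$ of \cite[Proposition 5.1]{MP}, where $e=q-1$. So $d+2$ truth values are used, just as in the logic of Ulam's game with $d$ lies \cite{Mun}.

We show that no schema of size $O(u)$ can do with fewer values. For fixed $d\geq2$ and $q=d$, Theorem \ref{thm:main} gives the following bounds on the least number of occurrences of placeholders in a schema that does the job of (\ref{eq:MP}).

\smallskip
\begin{center}
\begin{tabular}{l|l}
Schemata (truth constants allowed) & Occurrences\\ \hline
$\neg,\oplus,\odot$ & $\Theta(u\log u/\log\log u)$\\
$\neg,\oplus,\odot$, placeholders occurring negatively & $\Theta(u\,s_{d+1}(u))$\\
$\neg,\oplus,\odot,\wedge,\vee$, \ $d=2$ & $\Theta(u\log\log u)$\\
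$\neg,\oplus,\odot,\wedge,\vee$, \ $d\geq3$ & $\Omega(u\log\log u)$ and $O(u\sqrt{\log u})$
\end{tabular}
\end{center}
\smallskip

\noindent Here $s_k$ is the inverse of the Erd\H os--Rado sunflower function for $k$ petals. Thus the second line is $\Theta(u\log u)$ if and only if the sunflower conjecture holds for $d+1$ petals. The lower bounds concern formulas that count the false premises valuation by valuation, without auxiliary variables. They do not concern arbitrary polynomial time reductions.

The closest earlier work is on threshold functions. For $q=1$ our schemata are De Morgan formulas, and the answer is $\Theta(u\log u)$ by Hansel \cite{Han}, Krichevskii \cite{Kri} and Khasin \cite{Kha}. For arbitrary boolean connectives, Hodes and Specker \cite{HS} proved superlinear bounds, which Pudl\'ak \cite{Pud} raised to $\Omega(u\log\log u)$. Vilfan \cite{Vil} carried the Hodes--Specker method over to finitely many truth values. Barrington and Straubing \cite{BS} obtained bounds of order $u\log\log u$ for bounded-width branching programs. From these papers we take the idea of restricting a formula to a few variables which it cannot tell apart, and they would lead one to expect some superlinear bound here. To our knowledge, the exact orders of growth and the equivalence with the sunflower problem are new.

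Section \ref{sec:prelim} contains the definitions and Section \ref{sec:upper} the constructions. The lower bounds are prepared in Sections \ref{sec:pieces} and \ref{sec:monotone}. Section \ref{sec:main} assembles the results and applies them to Stable Consequence.

\section{Counters, trees and sunflowers}\label{sec:prelim}

From now on $q\geq2$ and $[u]=\{1,\ldots,u\}$. Implied constants may depend on $q$ and $d$.

\begin{definition}
A {\it schema} over $\Ch{q+1}$ is a formula $\sigma$ built from placeholders $Z_1,\ldots,Z_u$ and constants for the elements of $\Ch{q+1}$ by means of $\neg,\oplus,\odot,\wedge,\vee$. Its {\it size} is the number of occurrences of placeholders. It is {\it basic} if it contains neither $\wedge$ nor $\vee$. It is {\it monotone} if it is basic and each occurrence of a placeholder lies under an odd number of negations.

For $S\subseteq[u]$, let $\sigma[S]$ be the value of $\sigma$ when $Z_j=1-\frac1q$ for $j\in S$ and $Z_j=1$ otherwise. We call $\sigma$ a {\it $d$-counter} if $\sigma[S]=1$ exactly when $|S|>d$. The least sizes of an arbitrary, a basic and a monotone $d$-counter over $\Ch{q+1}$ are denoted
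$$\mathsf L_{q,d}(u)\ \leq\ \mathsf B_{q,d}(u)\ \leq\ \mathsf M_{q,d}(u).$$
\end{definition}

By (\ref{eq:MP}), all three numbers equal $u$ when $q>d$ and $u>d$.

Until Section \ref{sec:main} {\it we multiply all truth values by $q$}. They then range over $Q=\{0,\ldots,q\}$, and
$$\neg a=q-a,\qquad a\oplus b=\min(q,a+b),\qquad a\odot b=(a+b-q)^+.$$
We put $a\ominus b=a\odot\neg b=(a-b)^+$ and $Y_j=\neg Z_j$. So $Y_j[S]$ is $1$ for $j\in S$ and $0$ otherwise.

\begin{definition}
A {\it tree over} a finite set $U$ is a rooted binary tree whose internal nodes are labelled $\oplus,\odot,\wedge$ or $\vee$. Each leaf either carries a constant of $Q$, or is {\it owned} by one $x\in U$ and has a value in $Q$ depending only on whether $x$ belongs to the input $S\subseteq U$. Each node $v$ then has a value $v(S)$. We set
$$\delta_v(S)=v(S)-v(\emptyset),\qquad \delta_v(x)=\delta_v(\{x\}).$$
Nodes labelled $\oplus,\odot$ are {\it basic}, and those labelled $\wedge,\vee$ are {\it idempotent}. The tree is {\it basic} if it has no idempotent node, and {\it monotone} if in addition $\delta_v\geq0$ at all leaves $v$. It is an {\it $r$-tree} if each $x\in U$ owns at least one and at most $r$ leaves. It {\it separates} if its root takes different values on $S$ and $T$ whenever $S\subset T\subseteq U$, $|S|=q$ and $|T|=q+1$.
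\end{definition}

\begin{proposition}\label{prop:tree}
Let $q\leq d$ and $u\geq4d$. A $d$-counter of size $L$ over $\Ch{q+1}$ yields a separating $\lfloor 2L/u\rfloor$-tree over a set $U$ with $|U|\geq u/4$. If the counter is basic or monotone, so is the tree.
\end{proposition}

\begin{proof}
Push the negations to the leaves by the De Morgan laws. Every placeholder occurs, and at least $u/2$ of them occur at most $2L/u$ times. Put $d-q$ of their indices permanently into the input, and let $U$ consist of the rest of these indices. Keep all other indices permanently out of the input.
\end{proof}

A {\it $k$-sunflower} consists of $k$ distinct sets whose pairwise intersections all coincide. For $k\geq3$, let $s_k(u)$ be the least $m$ such that some family of $u$ distinct sets of size at most $m$ contains no $k$-sunflower. By padding each set with elements of its own, we may take all sizes equal to $m$. If $a,b$ are new elements, replacing each set $A$ by the two sets $A\cup\{a\}$ and $A\cup\{b\}$ creates no $k$-sunflower. Hence
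\begin{equation}\label{eq:double}
s_k(2u)\leq s_k(u)+1,\qquad s_k(u)\leq\lceil\log_2u\rceil.
\end{equation}
The sunflower conjecture \cite{ER} for $k$ petals says that a family of $m$-sets without $k$-sunflowers has at most $C_k^{\,m}$ members. Equivalently, $s_k(u)=\Theta(\log u)$.

\section{Short counters}\label{sec:upper}

In this section $d=q$. A schema $\tau$ is {\it sound} if $\tau[S]=0$ whenever $|S|\leq q$. It {\it detects} a $(q+1)$-set $T$ if $\tau[S]>0$ for all $S\supseteq T$. Suppose each $(q+1)$-set is detected by one of the sound schemata $\tau_1,\ldots,\tau_m$. Then the $\oplus$-sum of $q$ copies of $\tau_1\oplus\cdots\oplus\tau_m$ is a $q$-counter. All our counters have this form.

\begin{proposition}\label{prop:partition}
For each partition of $[u]$ there is a sound monotone schema of size $2u$ which detects every $(q+1)$-set meeting at least $2$ and at most $q$ classes.
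\end{proposition}

\begin{proof}
For each class $C$ put $Y_C=\bigoplus_{j\in C}Y_j$. Since $\min(1,a)=(a\oplus(q-1))\odot1$ and $(a-1)^+=a\odot(q-1)$, the expression
$$\tau=\Bigl(\bigoplus_C\min(1,Y_C)\Bigr)\odot\Bigl(\bigoplus_C(Y_C-1)^+\Bigr)$$
is a monotone schema. If $S$ meets $p$ classes, the two factors are at most $p$ and $|S|-p$. So $\tau$ is sound. If $|S|=q+1$ and $2\leq p\leq q$, the factors equal $p$ and $q+1-p$, and $\tau[S]=1$. Monotonicity takes care of supersets.
\end{proof}

A {\it cograph} is a graph built from single vertices by disjoint unions and complete joins. Call a graph {\it nested} if it is built from the empty graph by disjoint unions and by adding a vertex adjacent to all others. These are also known as trivially perfect graphs. For example, assign a word to each vertex, and make two vertices adjacent when one of their words is a prefix of the other (possibly equal to it). The resulting graph is nested.

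\begin{proposition}\label{prop:graph}
For each cograph $H$ on $[u]$ there is a sound schema of size $2u$ which detects every $(q+1)$-set inducing in $H$ either the star $K_{1,q}$ or a graph with exactly one edge. If $H$ is nested, there is a basic schema of size $4u$ with the same properties.
\end{proposition}

\begin{proof}
Let $\omega(S)$ and $\alpha(S)$ be the clique number and the independence number of the graph induced on $S$. Suppose we have schemata with
$$\kappa[S]=\min(q,\omega(S)),\qquad \iota[S]=\min(q,\alpha(S)).$$
Then $(\kappa\odot\iota)\ominus1$ is sound, because $\omega(S)+\alpha(S)\leq|S|+1$. It detects the stated sets, because these have $\omega=2$ and $\alpha=q$, and both parameters increase with $S$.

For a cograph, obtain $\kappa$ by reading vertices as $Y_j$, joins as $\oplus$ and unions as $\vee$. To obtain $\iota$, interchange $\oplus$ and $\vee$.

Now let $H$ be nested. To build a basic $\iota$ of size $2u$, start from $0$, read unions as $\oplus$, and when a vertex $j$ is added pass from $\iota$ to $(\iota\ominus Y_j)\oplus Y_j=\max(\iota,Y_j)$.

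To build $\kappa$, represent $H$ as the intersection graph of intervals with distinct endpoints: the parts of a union lie side by side, and an added vertex encloses what was built before. Scan the endpoints from left to right, starting with $y=0$. At the left end of interval $j$ replace $y$ by $y\ominus Y_j$, and at its right end by $y\oplus Y_j$. This gives a basic schema of size $2u$.

Let $o$ be the current number of open intervals from $S$, let $\bar o$ be its largest value so far, and put $z=y+o$. When an interval from $S$ opens, $z$ becomes the maximum of $z$ and the new value of $o$. When one closes, $z$ is unchanged unless $y=q$, in which case $z$ stays at least $q$. So $\min(q,z)=\min(q,\bar o)$ at all times. At the end $z=y$ and $\bar o=\omega(S)$, as required.
\end{proof}

\begin{proposition}\label{prop:upper}
The following bounds hold:
\begin{itemize}
\item[(i)] $\mathsf B_{q,q}(u)\leq6qmu$ whenever $m!\geq u$;
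\item[(ii)] $\mathsf M_{q,q}(u)\leq6qu\,s_{q+1}(u)$;
\item[(iii)] $\mathsf L_{2,2}(u)=O(u\log\log u)$;
\item[(iv)] $\mathsf L_{q,q}(u)=O(u\sqrt{\log u})$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we name the elements of $[u]$ by distinct words of equal length. Each position partitions $[u]$ according to the letter found there. Call a $(q+1)$-set {\it regular} if at each position its letters are all equal or all distinct. By Proposition \ref{prop:partition}, size $2u$ per position suffices to detect all sets that are not regular.

\smallskip
(i) Use permutations of $[m]$ as words. For $i\in[m]$, let $p_i(x)$ be the part of the word $x$ that precedes the letter $i$. Let $H_i$ be the nested graph in which $x,y$ are adjacent when one of $p_i(x),p_i(y)$ is a prefix of the other.

Let $T$ be regular, let $w$ be the longest common prefix of its members, and let $t$ be the next position. The letters $x_t$, for $x\in T$, are distinct. Pick $x\in T$ and put $i=x_t$. Then $p_i(x)=w$, while $p_i(y)$ begins with $wy_t$ for every other $y\in T$. So $T$ induces a star in $H_i$. The $m$ positions and the $m$ graphs together require size $6mu$.

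\smallskip
(ii) Let $m=s_{q+1}(u)$, and take $u$ sets of size $m$ with no $(q+1)$-sunflower. Following Erd\H os and Kleitman \cite{EK}, colour their elements at random with $m$ colours. A given set receives all colours with probability $m!/m^m\geq4^{-m}$. Fix a colouring for which at least $4^{-m}u$ sets do so, and list each of these sets in order of colour. No $q+1$ of the resulting words form a regular set.

Now append to these words all binary strings of length $2m$. This produces at least $u$ words of length $3m$. There is still no regular set: as $q+1\geq3$, its members would share their binary part. So the $3m$ positions detect everything.

\smallskip
(iii) Use binary words of length $m=\lceil\log_2u\rceil$. For $A\subseteq[m]$, make two words adjacent when the first position where they differ lies in $A$. This defines a cograph. Among three words, two pairs first differ at some position $t$, and the third pair at some $t'>t$. If $A$ contains exactly one of $t,t'$, the triple induces a star or a single edge. The $\lceil\log_2m\rceil$ sets $A$ given by the binary digits of the positions therefore suffice.

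\smallskip
(iv) We balance word length against alphabet size, as in Mubayi's colouring \cite{Mub}. Use words of length $m=\lceil\sqrt{\log_2u}\,\rceil$ over $2^m$ letters. For a set $A$ of letters, make two words adjacent when, at the first position where they differ, both letters lie in $A$. This again defines a cograph.

A random $A$ contains exactly two of $q+1$ given letters with probability at least $2^{-q-1}$. By the union bound, some list of $O(m)$ sets $A$ contains one with this property for each choice of $q+1$ letters. Every regular set induces exactly one edge in one of the corresponding cographs.
\end{proof}

\section{The pieces of a tree}\label{sec:pieces}

Fix an $r$-tree over $U$, and put
$$\varepsilon=\frac1{2r(q+1)^2},\qquad K=(q+1)^{q+1}.$$
We shall shrink $U$ and cut the tree into at most $r$ pieces, none of which can distinguish a typical $(q+1)$-set from its $q$-subsets.

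Let $\sub v$ be the subtree rooted at $v$, and write $w\preceq v$ for $w\in\sub v$. The {\it meeting point} of a set of nodes is their lowest common ancestor. The {\it rank} of a map is the size of its image. Maps are composed from right to left.

A {\it closed piece} is a subtree $\sub v$. For such a piece we put $F_S=v(S)$. An {\it open piece} is a set $\sub v\setminus\sub w$ with $w\prec v$. Its {\it spine} is the path $w=v_0\prec v_1\prec\cdots\prec v_h=v$. Its {\it side nodes} are the children $z_i\neq v_{i-1}$ of the nodes $v_i$, for $1\leq i\leq h$. For an open piece, $F_S\colon Q\to Q$ is the order-preserving map sending a value placed at $w$ to the resulting value at $v$, on input $S$. In both cases $v$ is the {\it top} of the piece.

\begin{definition}
Let $\emptyset\neq W\subseteq U$. A piece is {\it $W$-uniform} if
\begin{itemize}
\item[---] each $x\in W$ owns a leaf in it, and $F_{\{x\}}$ is the same for all $x\in W$;
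\item[---] in case it is closed, one can choose in it a leaf $\ell(x)$ of each $x\in W$ so that the meeting points of pairs of chosen leaves are all basic or all idempotent.
\end{itemize}
A piece is {\it tame} for $W$ if at most $\varepsilon|W|^2$ two-element subsets of $W$ can be declared {\it bad} so that the following holds: $F_S=F_T$ whenever $S\subset T\subseteq W$, $|S|=q$, $|T|=q+1$, and $T$ contains no bad pair.
\end{definition}

Uniformity is inherited by nonempty subsets of $W$. A piece in which each $x\in W$ owns a leaf is $W'$-uniform for some $W'\subseteq W$ with
\begin{equation}\label{eq:uniform}
|W'|\geq|W|/K\ \text{ if the tree is basic},\qquad |W'|\geq\sqrt{|W|}/K\ \text{ in general}.
\end{equation}
Indeed, there are at most $K$ possibilities for $F_{\{x\}}$. Further, among $n$ given leaves, let $a$ and $b$ be the largest sizes of subsets whose pairwise meeting points are all basic, and all idempotent, respectively. At each node one of these two numbers adds over the children, while the other takes the maximum. So $ab\geq n$ by induction.

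Progress will be measured by a grade. For a node $v$ put $c_v^+=q-v(\emptyset)$ and $c_v^-=v(\emptyset)$, with two exceptions. If $v=v'\wedge v''$, put $c_v^+=|v'(\emptyset)-v''(\emptyset)|$. If $v=v'\vee v''$, put $c_v^-=|v'(\emptyset)-v''(\emptyset)|$.

\begin{definition}
The {\it grade} of a $W$-uniform piece is the following triple.
\begin{itemize}
\item[---] For a closed piece $\sub v$ it is $(|a|,1,q-c)$. Here $a$ is the common value of $\delta_v(x)$ for $x\in W$, and $c$ is $c_v^+$ if $a\geq0$ and $c_v^-$ if $a<0$.
\item[---] For an open piece it is $(\eta,0,\rho)$. Here $\rho$ is the rank of $F_\emptyset$. The number $\eta$ is the minimum of $|\delta_z(x)|$ over all $x\in W$ and side nodes $z$ such that $\sub z$ contains all leaves that $x$ owns in the piece. If there are no such $x$ and $z$, then $\eta=q+1$.
\end{itemize}
\end{definition}

Grades are ordered lexicographically. There are at most $\Gamma=2(q+2)^2$ of them, and shrinking $W$ never lowers a grade.

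We say that a $W$-uniform piece $P$ {\it can be refined} if there are a set $W'\subseteq W$ with $|W'|\geq\varepsilon|W|/30$ and at most four disjoint pieces inside $P$ such that:
\begin{itemize}
\item[(a)] each new piece contains a leaf of every member of $W'$, and together they contain all leaves that members of $W'$ own in $P$;
\item[(b)] if there is only one new piece, then its grade, for any nonempty $W''\subseteq W'$ that makes it uniform, exceeds the grade of $P$ for $W$.
\end{itemize}

\begin{proposition}\label{prop:open}
A $W$-uniform open piece is tame for $W$ or can be refined.
\end{proposition}

\begin{proof}
Let the grade be $(\eta,0,\rho)$. Call $\{v_i\}\cup\sub{z_i}$ the $i$th {\it level} of the piece. Consecutive levels form an open piece. By its rank we mean the rank of its map on input $\emptyset$; this is at least $\rho$.

Going upwards, group the levels into nonempty {\it blocks}, ending each block as soon as its rank is $\rho$. Then every block except possibly the last has rank $\rho$. Deleting the top level of any block leaves either nothing or a piece of rank greater than $\rho$.

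Number the blocks upwards. For $x\in W$, let $f(x)$ and $g(x)$ be the numbers of the first and last blocks containing a leaf of $x$. Declare $\{x,y\}$ bad if the intervals $[f(x),g(x)+1]$ and $[f(y),g(y)+1]$ meet.

Put $E=F_\emptyset$ and $F=F_{\{x\}}$ for $x\in W$. Let $G(b)$ be the least $a$ with $E(a)\geq b$, or $q$ if there is none. Then $G$ is order-preserving and $EG$ is the identity on $\im E$. We claim that each nonempty $S\subseteq W$ without bad pairs satisfies
\begin{equation}\label{eq:power}
F_S=(FG)^{|S|-1}F.
\end{equation}

We argue by induction, using a standard calculation from semigroup theory. Let $|S|\geq2$, let $y\in S$ have the largest $f(y)$, and put $S'=S\setminus\{y\}$. Some block of rank $\rho$ lies above all leaves of $S'$ in the piece and below all those of $y$. Let $B$ be its map. Factoring through this block, we can write
$$E=CBA,\qquad F_{S'}=CBA',\qquad F=C'BA,\qquad F_S=C'BA'.$$
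Since $E$ and $B$ have equal rank, $\im BA=\im B$ and $C$ is injective on $\im B$. The first fact gives $\im CB=\im E$, so that $CBAGCB=EGCB=CB$. The second then gives $BAGCB=B$. Therefore $FGF_{S'}=C'(BAGCB)A'=F_S$, which proves (\ref{eq:power}).

Now let $T\subseteq W$ be a $(q+1)$-set without bad pairs, and let $S$ be a $q$-subset of it. If $F$ is onto, the factorization $F=C'BA$ forces $\rho=q+1$. Then $E,F,G$ are all the identity, and $F_S=F_T$. Otherwise $\im F$ is a chain with at most $q$ elements, which $FG$ maps into itself preserving order. Each orbit is monotone, hence constant after $q-1$ steps. Again $F_S=F_T$, by (\ref{eq:power}).

So if the piece is not tame, there are more than $\varepsilon|W|^2$ bad pairs. In each of them, one interval contains the left end of the other. Hence some integer lies in more than $\varepsilon|W|$ of the intervals. Either this integer or its predecessor, call it $b$, satisfies $f(x)\leq b\leq g(x)$ for more than $\varepsilon|W|/2$ elements $x$.

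Let $i$ be the top level of block $b$. All leaves of the piece lie in the following four parts, some of which may be empty:
\begin{itemize}
\item[---] the blocks below block $b$;
\item[---] block $b$ without level $i$;
\item[---] the subtree $\sub{z_i}$;
\item[---] the blocks above block $b$.
\end{itemize}
Among the elements just found, at least $\varepsilon|W|/30$ own leaves in exactly the same parts. Take these elements as $W'$ and these parts as the new pieces.

If there is only one new piece, it is the second or the third part, because $f(x)\leq b\leq g(x)$. The second part has larger rank and no smaller $\eta$. The third is closed and has $|a|\geq\eta$. In both cases the grade increases.
\end{proof}

\begin{proposition}\label{prop:closed}
A $W$-uniform closed piece is tame for $W$ or can be refined.
\end{proposition}

\begin{proof}
Let the piece be $\sub v$, with $a$ and $c$ as in the definition of its grade. We assume $a\geq0$. The case $a<0$ follows by reversing the order of $Q$, which interchanges $\oplus$ with $\odot$, $\wedge$ with $\vee$, and $c^+$ with $c^-$.

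For $x\in W$, let $j(x)$ be the meeting point of the leaves of $x$ in $\sub v$. Every connective is order-preserving and $1$-Lipschitz in each argument. Hence, as $w$ climbs from $j(x)$ to $v$, the number $\delta_w(x)$ can only move towards $0$, without crossing it. Let $t(x)$ be the first node of this path at which it equals $a$. Then
\begin{equation}\label{eq:t}
\delta_w(x)=a\ \text{ for } t(x)\preceq w\preceq v,\qquad
|\delta_w(x)|>a\ \text{ for } j(x)\preceq w\prec t(x).
\end{equation}
Declare $\{x,y\}$ bad
\begin{itemize}
\item[---] {\it of the first kind} if $t(x)$ and $t(y)$ are comparable;
\item[---] {\it of the second kind} if $a>0$ and $t(x),t(y)\preceq z$ for some $z\preceq v$ with $c_z^+<c$.
\end{itemize}

Let $S\subseteq W$ have no bad pair, and let $|S|\geq q$. We show that $\delta_v(S)$ does not depend on $S$. For $w\preceq v$, let $n_w$ be the number of $x\in S$ with $t(x)\preceq w$, and put $R=\{w: n_w>0\}$. The nodes $t(x)$, for $x\in S$, are pairwise incomparable, so $\delta_{t(x)}(S)=a$. Call the other nodes of $R$ {\it inner}. The node $v$ is inner because $|S|\geq2$. A child of an inner node either belongs to $R$, or has no leaf of $S$ below it and hence has $\delta(S)=0$.

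If $a=0$, induction gives $\delta_v(S)=0$. Suppose $a>0$. Let $w$ be inner, with children $w'\in R$ and $w''$. By (\ref{eq:t}), on input $\emptyset$ an increase of $w'$ by $a$ increases $w$ by $a$. Thus $c_w^+\geq a$. Moreover, provided $\delta_{w'}(S),\delta_{w''}(S)\geq0$, we have the following.
\begin{itemize}
\item[---] If $w$ is basic, no truncation occurs at $w$ on input $\emptyset$, and so
\begin{equation}\label{eq:add}
\delta_w(S)=\min\bigl(c_w^+,\ \delta_{w'}(S)+\delta_{w''}(S)\bigr).
\end{equation}
\item[---] If $w=w'\wedge w''$, then $w'(\emptyset)+a\leq w''(\emptyset)$. By symmetry $w''$ cannot also belong to $R$, and (\ref{eq:add}) holds.
\item[---] If $w=w'\vee w''$, then $w'(\emptyset)\geq w''(\emptyset)$. If $w''\notin R$, then (\ref{eq:add}) holds. If $w''\in R$, then by symmetry $w'(\emptyset)=w''(\emptyset)$, and $\delta_w(S)=\max(\delta_{w'}(S),\delta_{w''}(S))$.
\end{itemize}
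A node with both children in $R$ is the meeting point of two chosen leaves $\ell(x),\ell(y)$. If all these meeting points are idempotent, induction gives $\delta_w(S)=a$ throughout $R$.

If they are all basic, (\ref{eq:add}) holds at every inner node. There we have $c_w^+\geq\min(c,n_wa)$: for $n_w=1$ because $c_w^+\geq a$, and for $n_w\geq2$ because $S$ has no bad pair of the second kind. By induction,
$$\min(c,n_wa)\leq\delta_w(S)\leq n_wa\qquad(w\in R).$$
Since $n_va\geq q\geq c$, and $\delta_v(S)\leq c$ by (\ref{eq:add}), we get $\delta_v(S)=c$. In all cases $\delta_v(S)$ is independent of $S$.

So if the piece is not tame, there are more than $\varepsilon|W|^2/2$ bad pairs of one kind.

\smallskip
{\it First kind.} For some $y\in W$, the set $W'$ of all $x\neq y$ with $t(y)\preceq t(x)$ has more than $\varepsilon|W|/2$ elements. Take the open piece $\sub v\setminus\{\ell(y)\}$. For $x\in W'$, the node $t(x)$ lies on its spine. If a side node $z$ satisfies $j(x)\preceq z$, then $z\prec t(x)$, and $|\delta_z(x)|>a$ by (\ref{eq:t}). So the new piece has $\eta>a$, and the grade increases.

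\smallskip
{\it Second kind.} The maximal nodes $z\preceq v$ with $c_z^+<c$ have disjoint subtrees. For one of them, the set $W'=\{x\in W:t(x)\preceq z\}$ has more than $\varepsilon|W|$ elements. Take the closed piece $\sub z$. By (\ref{eq:t}) its grade is $(a,1,q-c_z^+)$, which exceeds $(a,1,q-c)$.
\end{proof}

\begin{proposition}\label{prop:lower}
If an $r$-tree over $U$ separates, then $|U|\leq2^{2^{O(r)}}$. If it is also basic, then $|U|\leq(2r)^{O(r)}$.
\end{proposition}

\begin{proof}
We maintain a nonempty $W\subseteq U$ and a collection of disjoint $W$-uniform pieces containing all leaves of all members of $W$. There are at most $r$ pieces, since each contains a leaf of every member of $W$.

The first step makes the whole tree uniform by (\ref{eq:uniform}). Each later step takes a piece that is not tame, refines it by Proposition \ref{prop:open} or \ref{prop:closed}, and applies (\ref{eq:uniform}) at most four times to make the new pieces uniform.

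Give the grades increasing integer weights between $\Gamma$ and $2\Gamma-1$. A step either replaces one piece by several or raises the grade of one piece, and it lowers the grade of no other piece. So the total weight increases at every step. It stays below $2\Gamma r$. Hence after at most $2\Gamma r$ steps all pieces are tame for the current $W$.

We claim that now $|W|\leq q$. Otherwise, the expected number of bad pairs in a random $(q+1)$-subset of $W$, summed over all pieces, is at most
$$r\varepsilon|W|^2\,\frac{(q+1)q}{|W|(|W|-1)}\leq2r\varepsilon q(q+1)<1.$$
Choose a $(q+1)$-set $T$ without bad pairs, and a $q$-subset $S$ of it. Every piece has $F_S=F_T$, and every leaf outside the pieces has the same value on $S$ and $T$. By upward induction, the same is true of every node that is the top of a piece or lies outside all pieces. The root is such a node, which contradicts separation.

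Put $\lambda=30K^4/\varepsilon=O(r)$. In a basic tree each step divides $|W|$ by at most $\lambda$. Hence $|U|\leq q\lambda^{2\Gamma r}$. In general, a step from $W$ to $W'$ satisfies $|W'|\geq|W|^{1/16}/\lambda$, so $\lambda^2|W|\leq(\lambda^2|W'|)^{16}$. Hence $|U|\leq(\lambda^2q)^{16^{2\Gamma r}}$.
\end{proof}

\section{The set family associated to a monotone tree}\label{sec:monotone}

In a monotone tree we can attach to each element a set of $O(r)$ nodes, chosen once and for all, which controls its influence on small inputs. This lets us replace the process of Section \ref{sec:pieces} by a single sunflower.

\begin{proposition}\label{prop:monotone}
If a monotone $r$-tree over $U$ separates, then $s_{q+1}(|U|)=O(r)$.
\end{proposition}

\begin{proof}
All $\delta_v$ are nonnegative and increase with the input. At an internal node $v$, with $c_v=q-v(\emptyset)$, there is an integer $k_v\geq0$ such that
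\begin{equation}\label{eq:gate}
\delta_v=\min\Bigl(c_v,\ \Bigl(\sum_{w\text{ child of }v}\delta_w-k_v\Bigr)^+\Bigr).
\end{equation}
Call $v$ {\it lossy} if $k_v\geq1$, and {\it plain} if $k_v=0$.

If a plain node $w$ has a plain parent $v$ with $c_w\geq c_v$, delete $w$ and attach its children to $v$. This preserves (\ref{eq:gate}). Repeat as long as possible. In the resulting tree, lossy nodes still have two children. A vertical path of plain nodes has at most $q+1$ members, since $c$ strictly increases along it.

\smallskip
{\it The sets $N(x)$.} For $x\in U$ define a {\it mass} $\mu_v(x)$ as follows. It is $q$ at the leaves of $x$ and $0$ at the other leaves. At an internal node $v$, let $\nu$ be the sum of the masses of its children. Put $\mu_v(x)=\nu$ if $v$ is plain, and $\mu_v(x)=(\nu-\frac1{q+1})^+$ if $v$ is lossy. From (\ref{eq:gate}) we get, by induction,
\begin{equation}\label{eq:mass}
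\delta_v(S)\leq\sum_{x\in S}\mu_v(x)\qquad\text{whenever }|S|\leq q+1.
\end{equation}
Let $N(x)$ consist of the leaves of $x$ and all nodes having a child $w$ with $\mu_w(x)>0$. These sets are distinct for distinct $x$. Also, $\mu_v(x)>0$ implies $v\in N(x)$.

All masses are multiples of $\frac1{q+1}$. So each lossy node of $N(x)$ consumes exactly $\frac1{q+1}$ out of a total mass of at most $qr$, and there are at most $q(q+1)r$ such nodes. From a plain node of $N(x)$, descend through children of positive mass. Within $q+1$ steps we reach a leaf of $x$ or a lossy node of $N(x)$. Therefore
$$|N(x)|\leq(q+2)\bigl(r+q(q+1)r\bigr)\leq m,\qquad\text{where } m=(q+2)^3r.$$

The {\it signature} of $x$ at $v\in N(x)$ records the number $\delta_v(x)$, whether $\mu_v(x)>0$, and, for lossy $v$, which of its two children $w$ have $\mu_w(x)>0$. There are at most $8(q+1)$ signatures. Assign one at random to each node, and keep those $x$ whose signatures agree with the assigned ones throughout $N(x)$. For some assignment we keep a set $W$ with
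$$|W|\geq|U|\,(8q+8)^{-m}.$$
Any $x,y\in W$ have the same signature at every node of $N(x)\cap N(y)$.

It suffices to show that the sets $N(x)$, for $x\in W$, contain no $(q+1)$-sunflower. Indeed, then $s_{q+1}(|W|)\leq m$, and (\ref{eq:double}) gives $s_{q+1}(|U|)=O(m)$.

\smallskip
{\it Excluding a sunflower.} Suppose that $T\subseteq W$ has $q+1$ elements whose sets form a sunflower. A node of their union is either {\it shared}, meaning that it lies in all of them, or {\it private} to one $x\in T$. Call $v$ {\it live} if $\mu_v(x)>0$ for some $x\in T$. A live node is shared or private. By (\ref{eq:mass}), a node that is not live has $\delta_v=0$ on all subsets of $T$.

By equality of signatures, the parent of a live shared node is shared. The parent of a live node private to $y$ lies in $N(y)$. So all live children of a node private to $x$ are themselves private to $x$. By induction,
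\begin{equation}\label{eq:private}
\delta_v(A)=\delta_v(A\cap\{x\})\qquad(A\subseteq T,\ v\text{ private to }x).
\end{equation}

Fix a $q$-subset $S$ of $T$. We prove by upward induction that $\delta_v(S)=\delta_v(T)$ at every shared node $v$. No leaf is shared. If $v$ is lossy, equality of signatures shows that its live children are shared, and the induction hypothesis applies.

If $v$ is plain, (\ref{eq:gate}) and (\ref{eq:private}) provide integers $a_x\geq0$ such that
$$\delta_v(A)=\min\Bigl(c_v,\ \sum_w\delta_w(A)+\sum_{x\in A}a_x\Bigr)\qquad(A\subseteq T),$$
where $w$ ranges over the live shared children of $v$. The numbers $\delta_v(x)$ and $\delta_w(x)$ do not depend on $x\in T$. If $\delta_v(x)=c_v$, then $\delta_v(S)=\delta_v(T)=c_v$ by monotonicity. Otherwise $a_x=\delta_v(x)-\sum_w\delta_w(x)$ has the same value $a$ for all $x\in T$. If $a=0$, the induction hypothesis applies. If $a\geq1$, then $qa\geq c_v$, and again $\delta_v(S)=\delta_v(T)=c_v$.

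Finally, consider the root. If it is shared or not live, it has the same value on $S$ and $T$. If it is private to $x$, the same holds by (\ref{eq:private}) when we choose $S$ to contain $x$. In every case separation fails.
\end{proof}

\section{Main results}\label{sec:main}

We return to truth values in $[0,1]$.

\begin{theorem}\label{thm:main}
Fix $d\geq2$. As $u\to\infty$, the least sizes of $d$-counters over the $(d+1)$-element chain satisfy:
\begin{itemize}
\item[(i)] $\mathsf B_{d,d}(u)=\Theta(u\log u/\log\log u)$;
\item[(ii)] $\mathsf M_{d,d}(u)=\Theta(u\,s_{d+1}(u))$;
\item[(iii)] $\mathsf L_{d,d}(u)=\Omega(u\log\log u)$ and $\mathsf L_{d,d}(u)=O(u\sqrt{\log u})$;
\item[(iv)] $\mathsf L_{2,2}(u)=\Theta(u\log\log u)$.
\end{itemize}
The lower bounds in {\rm(i)} and {\rm(iii)} also hold for $\mathsf B_{q,d}$ and $\mathsf L_{q,d}$, respectively, whenever $2\leq q\leq d$.
\end{theorem}

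\begin{proof}
The upper bounds are in Proposition \ref{prop:upper}; note that the least $m$ with $m!\geq u$ is $O(\log u/\log\log u)$.

For the lower bounds, take a counter of size $L$. Proposition \ref{prop:tree} gives a separating $r$-tree with $r\leq2L/u$ and $|U|\geq u/4$. By Proposition \ref{prop:lower}, $r=\Omega(\log\log u)$, and $r=\Omega(\log u/\log\log u)$ if the counter is basic. If it is monotone and $q=d$, then Proposition \ref{prop:monotone} and (\ref{eq:double}) give $s_{d+1}(u)\leq s_{d+1}(|U|)+2=O(r)$.
\end{proof}

\begin{corollary}\label{cor:sunflower}
Fix $d\geq2$.
\begin{itemize}
\item[(i)] The sunflower conjecture holds for $d+1$ petals iff $\mathsf M_{d,d}(u)=\Theta(u\log u)$.
\item[(ii)] Unconditionally, $\mathsf M_{d,d}(u)=\Omega(u\log u/\log\log\log u)$. Moreover,
$$\mathsf L_{d,d}(u)=o(\mathsf B_{d,d}(u))\qquad\text{and}\qquad\mathsf B_{d,d}(u)=o(\mathsf M_{d,d}(u)).$$
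\end{itemize}
\end{corollary}

\begin{proof}
Part (i) restates Theorem \ref{thm:main}(ii). For (ii) we use \cite[Theorem 1]{BCW}, which sharpens \cite{ALWZ}: there is an absolute constant $C$ such that, for $k,m\geq2$, every family of at least $(Ck\log m)^m$ sets of size $m$ contains a $k$-sunflower. With (\ref{eq:double}) this gives $s_k(u)=\Omega(\log u/\log\log\log u)$. Now compare the bounds of Theorem \ref{thm:main}.
\end{proof}

A proof of the sunflower conjecture, in a recent preprint of OpenAI, is reported in \cite{SF}. We have not checked that proof and do not use it. Granting it, $\mathsf M_{d,d}(u)=\Theta(u\log u)$ for every $d\geq2$. Monotone counters with $d+1$ truth values are then no shorter, in order of magnitude, than boolean ones.

The lower bounds for basic and arbitrary counters do not depend on the $\ddagger$-transform, nor on the way boolean values are encoded:

\begin{corollary}\label{cor:encoding}
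Fix $2\leq q\leq d$. For each of the variables $X_1,\ldots,X_u$, choose two elements of $\Ch{q+1}$ to encode ``true'' and ``false''. Let $\psi(X_1,\ldots,X_u)$ be a formula in $\neg,\oplus,\odot,\wedge,\vee$, possibly with constants from $\Ch{q+1}$. Suppose that $\psi$ has value $1$ at the code of a boolean valuation iff that valuation falsifies more than $d$ variables.

Then $\psi$ has $\Omega(u\log\log u)$ occurrences of variables. If $\wedge$ and $\vee$ occur only within subformulas involving a single variable, it has $\Omega(u\log u/\log\log u)$ occurrences.
\end{corollary}

\begin{proof}
A leaf of a tree may take any two values. So the proof of Proposition \ref{prop:tree} applies to $\psi$, with its maximal subformulas in at most one variable regarded as leaves. Now use Proposition \ref{prop:lower}.
\end{proof}

For $q=d+1$, the formula that \cite[Proposition 5.1]{MP} attaches to the premises $X_1,\ldots,X_u$ is of the second type, and it has only $3u+2(d+1)$ occurrences of variables.

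In the other direction, the reduction of \cite{MP} can save one truth value at the cost given by Theorem \ref{thm:main}(i). A general instance of Stable Consequence consists of finite sets $\Phi_1,\ldots,\Phi_k$ of boolean formulas and integers $0\leq e_i<|\Phi_i|$. It is positive iff every boolean valuation falsifies, for some $i$, more than $e_i$ members of $\Phi_i$.

\begin{corollary}\label{cor:reduction}
Fix $d\geq3$. From an instance with $u$ premises and all $e_i\leq d$ one can compute in polynomial time formulas $\theta,\psi$ in the same variables such that:
\begin{itemize}
\item[(i)] the instance is positive iff $\psi$ is a consequence of $\theta$ in infinite-valued \luk\ logic;
\item[(ii)] every model of $\theta$ takes its values in $\Ch{d+1}$;
\item[(iii)] $\psi$ is obtained from a basic schema by substitution, using $O(\log u/\log\log u)$ copies of the $\ddagger$-transform of each premise.
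\end{itemize}
\end{corollary}

\begin{proof}
We apply Propositions 3.2 and 4.3 of \cite{MP} with $e=d-1\geq2$. The first provides a formula $\theta$ whose models are exactly the valuations with all variables in $\{\frac1d,1-\frac1d\}$. Read these two values as ``false'' and ``true''. The second says that $\phi^\ddagger$ then has value $1$ if $\phi$ is true and $1-\frac1d$ if $\phi$ is false. In every model of $\theta$, the formula $X_1\vee\neg X_1$ has value $1-\frac1d$. Its powers and their negations define all constants of $\Ch{d+1}$.

For each $i$ take an $e_i$-counter over $\Ch{d+1}$. Use (\ref{eq:MP}) if $e_i<d$, and the explicit counter of Proposition \ref{prop:upper}(i) if $e_i=d$. Substitute the transforms of the members of $\Phi_i$ for its placeholders, and the definitions just given for its constants. Call the result $\psi_i$.

In a model of $\theta$, the formula $\psi_i^{\,d}$ has value $1$ if more than $e_i$ members of $\Phi_i$ are false, and value $0$ otherwise. So $\psi=\psi_1^{\,d}\oplus\cdots\oplus\psi_k^{\,d}$ has the required properties.
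\end{proof}

The sets $\Phi_i$ must be combined disjunctively. The outer conjunction over $i$ displayed in \cite[Theorem 5.2(ii)]{MP} should be read as a disjunction, as the instance $\Phi_1=\{X_1\}$, $\Phi_2=\{\neg X_1\}$, $e_1=e_2=0$ shows.

\section{Concluding remarks}

For fixed $d\geq2$, counters of linear size exist over a finite \luk\ chain exactly when it has at least $d+2$ elements. In this sense the chain chosen in \cite{MP} is the smallest possible. One value below it, the cost depends on the syntax. Allowing premises to occur with both signs saves an unbounded factor, and taking $\wedge,\vee$ as primitive saves another.

The exclusion of auxiliary variables is essential. With $O(du)$ new variables one can record a running count of the false premises, and so obtain an encoding of linear size already in boolean logic.

Three questions remain open. The first is the order of $\mathsf L_{d,d}(u)$ for $d\geq3$, where our bounds are $u\log\log u$ and $u\sqrt{\log u}$. The second is the order of $\mathsf B_{q,d}(u)$ for $2\leq q<d$. It lies between $u\log u/\log\log u$ and the order $u\log u$ achieved by boolean formulas. The third is the trade-off between size and number of truth values when $d$ grows with $u$, since the constants in our lower bounds deteriorate with $q$.

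\end{document}
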